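# Spanning Trees and the Uplink Load of Multi-Server Secure Aggregation with Pairwise Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-server secure aggregation problem of Liang, Li, Ding and Wu. In one round, $E$ clients upload to $H$ servers over unreliable links. Every client must recover the sum of the gradients, while colluding servers learn nothing and colluding clients learn only the sum. We give each pair of clients a key of arbitrary size, possibly zero, and describe the uplink loads by a linear program over packings of spanning trees. The program gives the exact region of per-client loads, among all protocols, if every nonzero key is at least twice as long as a gradient or if $E-2$ clients may collude. In the remaining cases it is exact for linear protocols, and correct for all protocols up to a factor of two in key size. For equal keys we find the optimal load in closed form. It can be below the value previously stated to be optimal, and it can depend on the number of colluding clients. Our converse also shows that tree packing attains the whole discussion-rate region for secret key agreement in pairwise independent networks, which answers a question of Chan, Mukherjee, Kashyap and Zhou.

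**Index Terms:** Federated learning, secure aggregation, straggling links, pairwise keys, tree packing

## I. Introduction

In federated learning, clients train a common model by repeatedly adding their local gradients. A gradient can expose the data behind it, so the addition is done by a secure aggregation protocol. The usual tool is a set of masks built from keys shared by pairs of clients [2]. Using several servers removes a single point of failure, but the clients must then cope with links that fail.

Coding against straggling links was studied without privacy in [3], [4], and with privacy and communicating helpers in [5]. Liang *et al.* [1] considered clients that each lose up to $s$ of $H$ links and must all obtain the sum, which has to stay hidden from any $T_h$ servers. Their scheme, Lagrange Coding with Mask (LCM), uses one gradient-length key per pair. Its smallest uplink load is $H/(H-2s-T_h)$, and they state that this is optimal for every number $T_c$ of colluding clients. When the servers may learn the sum, optimal key sizes are known in several models [6]–[8]. Sun [9] showed that hiding the sum from a single server costs no extra upload if a dealer supplies correlated keys.

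Without a dealer, hiding the sum is a form of secret key agreement. Pairwise keys form a pairwise independent network (PIN), where a common key can be made by packing spanning trees [10]. Chan *et al.* [11] proved that this minimizes the *total* public discussion. They found the region of *individual* rates when the network is a tree, and posed the case with cycles as an open problem [11, Sec. V]. The total-rate problem was later extended to hypergraphs [12] and solved there by Chan [13], using a general converse that also admits individual rate constraints. We know of no earlier characterization of the individual-rate region for PINs with cycles.

In this paper we ask how small the uplink load in the model of [1] can be for a given supply of pairwise keys. Our contributions are as follows.

- We give a linear program for the region of per-client uplink loads. It is exact for all protocols if the nonzero keys have at least twice the gradient length, or if $T_c=E-2$. Otherwise it is exact for linear protocols, and within a factor of two in key size for all protocols.
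- With such long keys, and all servers colluding, the optimal load is $H/(H-2s)$ times the least maximum expected degree of a random spanning tree of the key graph. Two key graphs that tolerate the same client collusion can differ in load by a factor of order $E/T_c$.
- For equal keys we determine the optimal load for all $T_h$ and all $1\le T_c\le E-2$. With the keys of LCM, $T_c=E-2$ and $T_h<H-2s$, it is smaller than the load of LCM by the factor $\min\{E,\frac{H-2s}{H-2s-T_h}\}$.
- We show that tree packing attains the individual-rate region of every PIN without helpers, even among interactive protocols.

## II. Problem Setup

### A. Federated Learning with Multiple Servers

There are $H$ servers and a set $V=[E]$ of $E\ge3$ clients. Client $i$ holds a gradient $g_i\in\mathbb F^p$, where $\mathbb F$ is a finite field, and wants $g_D=\sum_i g_i$. As in [1], the gradients are independent and uniform.

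Each pair $e=\{i,j\}$ shares a uniform key $S_e$ of at most $\kappa_ep$ symbols. Client $i$ also has private randomness $\rho_i$. Gradients, keys and private randomness are mutually independent. We write
$$P_i=(g_i,\rho_i),\qquad Z_i=\big(P_i,(S_e)_{e\ni i}\big),$$
and use a set as a subscript for the corresponding tuple. The tuple of all keys is $S$. LCM has $\kappa_e=1$ for all $e$. Entropy is written $\mathsf H$, and information is measured in units of $p\log|\mathbb F|$.

### B. Network Model

Client $i$ sends Server $j$ a message $c_{i,j}\in\mathbb F^{q_i^j}$ that is a function of $Z_i$. The messages reach a set $\mathcal H_i$ of at least $H-s$ servers, which is not known in advance. Server $j$ then holds $\mathbf u^j=(c_{i,j}:j\in\mathcal H_i)$.

Client $i$ may download from the servers in $\mathcal H_i$, and we place no limit on this download. A protocol is *correct* if, for every failure pattern and every $i$, the sum $g_D$ is a function of $Z_i$ and $(\mathbf u^j)_{j\in\mathcal H_i}$. Thus a client may use its own data in decoding, as it does in the examples of [1].

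### C. Privacy Leakage

Fix $0\le T_h\le H$ and $1\le T_c\le E-2$.

**Definition 1** (following [1]). A protocol is *private* if, for every failure pattern, every set $\mathcal T$ of at most $T_h$ servers, and every set $\mathcal C$ of at most $T_c$ clients,
$$I\big(g_V;(\mathbf u^j)_{j\in\mathcal T}\big)=0,\tag{1}$$
$$I\big(g_{V\setminus\mathcal C};\,Z_{\mathcal C},(\mathbf u^j)_{j\in\bigcup_{i\in\mathcal C}\mathcal H_i}\,\big|\,g_{\mathcal C},g_D\big)=0.\tag{2}$$

### D. Problem Formulation

The uplink load of Client $i$ is $\sum_jq_i^j/p$. Consider the pairs $(C,\kappa)$ for which some correct and private protocol has loads at most $C=(C_i)$ and key rates at most $\kappa=(\kappa_e)$.

**Definition 2.** $\mathcal R(\kappa)$ is the set of $C$ such that $(C,\kappa)$ lies in the closure of this set of pairs. The optimal uplink load is $C^*_{\rm up}=\min_{C\in\mathcal R(\kappa)}\max_iC_i$. The region $\mathcal R_{\rm lin}(\kappa)$ is defined in the same way for *linear* protocols, in which the $\rho_i$ are uniform vectors over $\mathbb F$ and the encoders are linear.

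We assume $s<H/2$ and put
$$r=H-2s,\qquad t=\min\{T_h,r\},\qquad \eta=1-\frac tr,\qquad R_i=\frac rH\,C_i .$$
Any two clients reach at least $r$ common servers, and $\eta$ is the fraction of $r$ servers that is sure to be outside a server coalition.

## III. Main Results

A *packing* assigns a weight $a_\tau\ge0$ to each spanning tree $\tau$ of the complete graph on $V$. Its value, edge use and client use are
$$\xi=\sum_\tau a_\tau,\qquad x_e=\sum_{\tau\ni e}a_\tau,\qquad d_i=\sum_\tau a_\tau(\deg_\tau(i)-1).$$

For a partition $\mathcal P$ of a subset of $V$, let $\delta(\mathcal P)$ be the set of pairs that join two different blocks. For a vector $m$ indexed by pairs, write $m(F)=\sum_{e\in F}m_e$. Let $\mathcal M$ be the set of $m\ge0$ such that
$$m(\delta(\mathcal P))\ge|\mathcal P|-1\tag{3}$$
for every $\mathcal C$ with $1\le|\mathcal C|\le T_c$ and every partition $\mathcal P$ of $V\setminus\mathcal C$.

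Let $\mathcal Q(\kappa)$ be the set of load vectors $C$ for which some packing satisfies
$$R_i\ge1+d_i\quad(i\in V),\tag{4}$$
$$\xi+\eta\sum_iR_i\ge1,\tag{5}$$
$$\kappa-x\in\mathcal M.\tag{6}$$
We may always take $\xi\le1$, by scaling the packing down.

Here the packing produces a common key of rate $\xi$. By (4), each client uploads its gradient and its part of the key agreement. By (5), the sum is hidden partly by the common key and partly by the symbols that the server coalition misses. By (6), the remaining keys suffice to mask the clients from one another.

**Theorem 1.** *For all parameters as in Section II and all $\kappa\ge0$:*

1. $\mathcal Q(\kappa)\subseteq\mathcal R(\kappa)\subseteq\mathcal Q(2\kappa)$.
2. *$\mathcal R(\kappa)=\mathcal Q(\kappa)$ if every nonzero $\kappa_e$ is at least $2$, or if $T_c=E-2$.*
3. $\mathcal R_{\rm lin}(\kappa)=\mathcal Q(\kappa)$.

*Proof.* A linear scheme achieving $\mathcal Q(\kappa)$ is given in Section IV and proved private in Appendix B. The converse is in Appendix A for parts 1 and 2, and in Appendix C for part 3. ∎

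The *key graph* $\Gamma$ consists of the pairs with $\kappa_e>0$. If it is connected, define
$$\Delta=\min\ \max_{i}\ \mathbb E[\deg_\tau(i)],$$
where the minimum is over distributions of a spanning tree $\tau$ of $\Gamma$. The next two corollaries hold for arbitrary protocols and are proved in Appendix D.

**Corollary 1.** *Suppose every nonzero $\kappa_e$ is at least $2$. Then $\mathcal R(\kappa)\ne\emptyset$ if and only if $\Gamma$ is $(T_c+1)$-connected, and in that case*
$$C^*_{\rm up}=\frac Hr\max\Big\{1,\ \frac{\Delta}{1+\eta E(\Delta-1)}\Big\}.$$
*In particular, $C^*_{\rm up}=H\Delta/r$ whenever $T_h\ge H-2s$.*

**Remark 1.** The degrees of a tree sum to $2E-2$, so $\Delta\ge2-2/E$. Equality holds if $\Gamma$ has a Hamiltonian cycle, since we can delete a random edge of the cycle.

Now let $\Gamma=K_{b,E-b}$ with $b=T_c+1\le E/2$, which is also $(T_c+1)$-connected. The degrees of a spanning tree sum to $E-1$ on each side, so symmetry gives $\Delta=(E-1)/(T_c+1)$. When all servers collude, connectivity therefore decides feasibility but leaves the load undetermined by a factor of order $E/T_c$.

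**Corollary 2.** *Suppose $\kappa_e=\kappa$ for all pairs, and let $\kappa_0=2/(E-T_c)$. If $T_h<H-2s$, the region is nonempty if and only if $\kappa\ge\kappa_0$, and then*
$$C^*_{\rm up}=\frac Hr\max\Big\{1,\ \frac{2(E-1)}{E\,(1+(E-2)\eta)},\ \frac{1-\frac E2(\kappa-\kappa_0)}{E\eta}\Big\}.$$
*If $T_h\ge H-2s$, the region is nonempty if and only if $\kappa\ge\kappa_0+2/E$, and then $C^*_{\rm up}=\frac Hr(2-\frac2E)$.*

The threshold $\kappa_0$ is the pairwise key rate of Zhao and Sun [6] for a server that learns the sum.

**Remark 2.** For $\kappa=1$, $T_c=E-2$ and $T_h<H-2s$, Corollary 2 gives
$$C^*_{\rm up}=\max\Big\{\frac H{H-2s},\ \frac H{E(H-2s-T_h)}\Big\}.$$
The optimum can also vary with $T_c$. For $E=4$, $H=10$, $s=1$, $T_h=7$ and $\kappa=1$, it is $3/2$ when $T_c=1$ and $5/2$ when $T_c=2$. LCM has load $10$ in both cases.

**Remark 3.** These values are below the lower bound in [1, Theorem 1]. Step (d) of the main chain of inequalities in [1, Appendix A] applies (1) after conditioning on the randomness of all other clients. With pairwise keys, this conditioning reveals the masks of the remaining client, and (1) no longer applies. The step is valid if the clients share no randomness, but then no protocol exists, because $0\notin\mathcal M$. Likewise, the restriction $T_h\le H-2s-1$ of [1, Lemma 1] disappears once $\kappa\ge\kappa_0+2/E$.

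Our converse also applies to secret key agreement in the PIN model, as defined in [11]. Each pair $e$ observes $n$ i.i.d. samples of its own finite source of entropy $\kappa_e$, and the sources are independent. The terminals may randomize privately and discuss in public for any number of rounds. All of them must recover a key $K\in\mathcal K$ with vanishing error probability, and $\log|\mathcal K|-\mathsf H(K\mid\text{discussion})$ must be $o(n)$. In this model, entropies are not normalized by $p$.

**Theorem 2.** *In a PIN, the key rate $\xi$ is achievable with individual discussion rates $(b_i)_{i\in V}$ if and only if some packing of value $\xi$ has $x_e\le\kappa_e$ for all $e$ and $d_i\le b_i$ for all $i$.*

*Proof.* Sufficiency is the tree-packing protocol [10], [11, Proposition 3.2]. Necessity is proved in Appendix D. ∎

## IV. Secure Aggregation Scheme

### A. Tree Coding with Mask

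The scheme combines pairwise masks [2], [6], tree packing [10] and a ramp code [14]. LCM protects each client's upload with fresh noise. Here the masked symbols of the clients serve as that noise, and each coordinate of the sum is hidden only once.

Conditions (4)–(6) and $\xi\le1$ are linear in $(C,\kappa,a)$ with rational coefficients, so it suffices to achieve rational solutions. Put $m=\kappa-x$, and choose $p$ so that all $a_\tau p$, $m_ep$ and $R_ip/r$ are integers. We then work over a sufficiently large extension of $\mathbb F$. This amounts to grouping symbols, and it preserves sums, rates and linearity.

Split each key $S_e$ into a part $S_e^0$ of $m_ep$ symbols and parts $S_e^\tau$ of $a_\tau p$ symbols, one for each $\tau\ni e$.

**Masks.** With $p\times m_ep$ matrices $A_e$ chosen in Lemma 4, Client $i$ computes
$$M_i=\sum_{j>i}A_{ij}S^0_{ij}-\sum_{j<i}A_{ji}S^0_{ji}.$$
The masks sum to zero.

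**Common key.** For each tree $\tau$, fix an edge and call its part $K^\tau$. Also fix one endpoint $i_\tau$ of that edge. Client $i$ lists its parts $S^\tau_e$ and forms the $\deg_\tau(i)-1$ differences of consecutive ones. Let $D_i$ be its differences over all trees, which total $d_ip$ symbols.

Since $\tau$ is connected, its differences and any one of its parts determine all its parts. Hence each client can compute $K^\tau$ from $D_V$. The $E-2$ differences together with $K^\tau$ are an invertible linear image of the $E-1$ parts, so $(D_V,(K^\tau)_\tau)$ is uniform.

**Encoding at the clients.** By (5), we can partition $[p]$ into sets $I_\tau$ and $J_i$ with
$$|I_\tau|=a_\tau p,\qquad |J_i|\le\eta R_ip .$$
Client $i$ forms $y_i$ from $g_i+M_i$ by adding $K^\tau$ on the coordinates $I_\tau$, for every $\tau$ with $i_\tau=i$.

It then builds a vector of length $R_ip$ from $y_i$, $D_i$ and fresh uniform padding, which is possible by (4). In this vector, the entries $y_i(J_i)$ are multiplied by a constant $\gamma\ne0$ chosen in Appendix B. The vector is cut into $r$ equal pieces $v_{i,1},\dots,v_{i,r}$, arranged so that the entries $\gamma y_i(J_i)$ lie in the last $r-t$ pieces. With distinct field elements $\alpha_1,\dots,\alpha_H$, the client sends
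$$c_{i,j}=\sum_{l=1}^r v_{i,l}\,\alpha_j^{\,l-1}.$$
Its load is $HR_i/r=C_i$.

**Aggregation.** Any two clients share $r$ servers, so each client can interpolate every $y_i$ and $D_i$. It computes the keys $K^\tau$ and removes them from $\sum_iy_i$ to obtain $g_D$.

**Remark 4.** This decoder is linear. If downlink encoders may depend on the failure pattern, as in [1], each of $H-s$ connected servers can send just its own contribution of $p$ symbols. The downlink load is then at most $H-s$, for any $E$. We do not claim that this is optimal.

**Example 1.** Let $E=3$, $H=4$, $s=1$, $T_h=T_c=1$, $p=2$ and $\mathbb F=\mathbb F_7$. Use $\kappa=1$, $A_e=I$, no trees, and $\alpha_j\in\{0,2,3,4\}$. A server with evaluation point $\alpha$ is sent
$$y_1(2)+\alpha y_1(1),\qquad y_2(1)+\alpha y_2(2),\qquad y_3(1)+\alpha y_3(2).$$
Given the gradients, the symbols $y_1(2),y_2(1),y_3(1),y_3(2)$ are jointly uniform, and
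$$y_1(1)=g_D(1)-y_2(1)-y_3(1),\qquad y_2(2)=g_D(2)-y_1(2)-y_3(2).$$
The server's view is therefore an affine function of $(y_1(2),y_2(1),y_3(1))$ with determinant $1-\alpha^2\ne0$, so it is uniform. The load is $2$, against $4$ for LCM. The sum can be decoded here from the downloaded shares alone.

**Example 2.** Let $E=4$, $T_c=1$ and $T_h=H$, with keys of rate $7/4$ on a 4-cycle. Give each of its four spanning paths weight $1/4$. Then $\xi=1$, $x_e=3/4$ and $d_i=1/2$, and rate $1$ remains on each edge for the masks. The load is $3H/(2r)$. By part 1 of Theorem 1, no additional pairwise keys can lower it.

## V. Conclusion

We described the uplink loads of multi-server secure aggregation with pairwise keys by a program over spanning-tree packings. It is exact for long keys, for $T_c=E-2$ and for linear protocols, and it gives the optimal load for equal keys. For other key vectors we have not shown that nonlinear protocols are no better; they can save at most half of the key. The joint optimization with the downlink is also left open.

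## References

[1] K. Liang, S. Li, M. Ding, and Y. Wu, "Multi-server secure aggregation with unreliable communication links," arXiv:2304.07573, 2023.

[2] K. Bonawitz *et al.*, "Practical secure aggregation for privacy-preserving machine learning," in *Proc. ACM CCS*, 2017.

[3] S. Prakash, A. Reisizadeh, R. Pedarsani, and A. S. Avestimehr, "Hierarchical coded gradient aggregation for learning at the edge," in *Proc. IEEE ISIT*, 2020.

[4] B. Sasidharan and A. Thomas, "Coded gradient aggregation: A tradeoff between communication costs at edge nodes and at helper nodes," *IEEE J. Sel. Areas Commun.*, vol. 40, no. 3, 2022.

[5] Q. Lu, J. Cheng, W. Kang, and N. Liu, "Capacity of hierarchical secure coded gradient aggregation with straggling communication links," arXiv:2412.11496, 2024.

[6] Y. Zhao and H. Sun, "Secure summation: Capacity region, groupwise key, and feasibility," arXiv:2205.08458, 2022.

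[7] L. Yi, J. Zhu, K. Wan, and X. Tang, "The capacity of information-theoretic secure aggregation in federated learning," arXiv:2606.07277, 2026.

[8] Z. Li, X. Zhang, K. Wan, H. Sun, M. Ji, and G. Caire, "Optimal rate region for multi-server secure aggregation with user collusion," arXiv:2601.06836, 2026.

[9] H. Sun, "Secure aggregation with an oblivious server," arXiv:2307.13474, 2023.

[10] S. Nitinawarat, C. Ye, A. Barg, P. Narayan, and A. Reznik, "Secret key generation for a pairwise independent network model," arXiv:1007.3518, 2010.

[11] C. Chan, M. Mukherjee, N. Kashyap, and Q. Zhou, "Secret key agreement under discussion rate constraints," arXiv:1701.05008, 2017.

[12] C. Chan, M. Mukherjee, N. Kashyap, and Q. Zhou, "Upper bounds via lamination on the constrained secrecy capacity of hypergraphical sources," arXiv:1805.01115, 2018.

[13] C. Chan, "Secret key agreement for hypergraphical sources with limited total discussion," arXiv:1910.01894, 2019.

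[14] G. R. Blakley and C. Meadows, "Security of ramp schemes," in *Proc. CRYPTO*, 1984.

[15] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

## Appendix

### A. Converse Proof

We first show how to extract a packing from an arbitrary protocol. For weights $w_i\ge0$ on clients and $\pi_e\ge0$ on pairs, define
$$\mu(w,\pi)=\min_\tau\Big[\sum_iw_i(\deg_\tau(i)-1)+\pi(\tau)\Big].$$

**Lemma 1.** *Let the variables $P_i$ and $S_e$ be independent, and let $Z_i=(P_i,(S_e)_{e\ni i})$. Let $X=(X^1,X^2,\dots)$ be a finite transcript in which each $X^l$ is a function of $X^{<l}$ and of $Z_i$, for a fixed speaker $i=i(l)$. Let $K$ be a finite random variable, and put*
$$h_i=\sum_{l:\,i(l)=i}\mathsf H(X^l|X^{<l}),\qquad\xi_0=\mathsf H(K|X),\qquad\varepsilon=\max_i\mathsf H(K|X,Z_i).$$
*List the keys in any order, followed by $P_1,\dots,P_E$. Let $\phi_e$ (respectively $\phi_i$) be the mutual information between $S_e$ (respectively $P_i$) and $(X,K)$, given all earlier variables of the list. Then for all $w,\pi\ge0$, with $\mu=\mu(w,\pi)$ and $\Lambda=\max_{e=\{i,j\}}(w_i+w_j+\pi_e)$,*
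$$\xi_0\,\mu\le\sum_iw_i(h_i-\phi_i)+\sum_e\pi_e\phi_e+\varepsilon(\mu+\Lambda).\tag{7}$$

The entropy step below is a form of the greedy (lamination) argument of [11], [12], and is close in spirit to the converse in [13]. What produces individual rates is the choice of multipliers, which we take from Kruskal's algorithm.

*Proof.* Let $B\subseteq V$ be nonempty. By the chain rule, $I(Z_B;X)\ge\sum_{i\in B}h_i$. Also $I(Z_B;K|X)\ge\xi_0-\varepsilon$.

Next, expand $I(Z_B;X,K)$ by the chain rule in the listed order. The listed variables are independent, so conditioning each term on all earlier variables can only increase it. Hence
$$\sum_{i\in B}h_i+\xi_0-\varepsilon\ \le\ \sum_{i\in B}\phi_i+\sum_{e:\,e\cap B\ne\emptyset}\phi_e .\tag{8}$$
Moreover,
$$\sum_i\phi_i+\sum_e\phi_e\le\mathsf H(X,K)=\sum_ih_i+\xi_0.\tag{9}$$

Give the pair $e=\{i,j\}$ the length $\ell_e=w_i+w_j+\pi_e$. A shortest spanning tree has length $\mu+\sum_iw_i$. Let $\mathcal P_\theta$ be the partition of $V$ into the components of $\{e:\ell_e\le\theta\}$. By Kruskal's algorithm,
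$$\mu+\sum_iw_i=\int_0^\Lambda(|\mathcal P_\theta|-1)\,d\theta .$$

Let $\lambda_B$ be the measure of $\{\theta\in[0,\Lambda):B\in\mathcal P_\theta\}$, reduced by $w_i$ when $B=\{i\}$. Client $i$ is isolated for $\theta<w_i$, so $\lambda_B\ge0$. We have
$$\sum_B\lambda_B=\mu+\Lambda,\qquad\sum_{B\ni i}\lambda_B=\Lambda-w_i .$$
The endpoints of $e=\{i,j\}$ lie in one block for all $\theta\ge\ell_e$. Therefore
$$\sum_{B:\,B\cap e\ne\emptyset}\lambda_B\le(\Lambda-w_i)+(\Lambda-w_j)-(\Lambda-\ell_e)=\Lambda+\pi_e .$$

Multiply (8) by $\lambda_B$ and sum over $B$. This gives
$$\sum_i(\Lambda-w_i)h_i+(\xi_0-\varepsilon)(\mu+\Lambda)\le\sum_i(\Lambda-w_i)\phi_i+\sum_e(\Lambda+\pi_e)\phi_e .$$
Adding $\Lambda$ times (9) and cancelling yields (7). ∎

**Lemma 2.** *Let $\xi\ge0$. If $\xi\mu(w,\pi)\le\sum_iw_ib_i+\sum_e\pi_e\phi_e$ for all $w,\pi\ge0$, then some packing of value $\xi$ has $d\le b$ and $x\le\phi$.*

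*Proof.* The vectors $(d,x)$ of packings of value $\xi$ form a polytope. If $(b,\phi)$ dominates none of them, it is strictly separated from the sum of this polytope and the nonnegative orthant. The separating functional $(w,\pi)$ is nonnegative, and its minimum on that set is $\xi\mu(w,\pi)$. This contradicts the hypothesis. ∎

Now take a correct and private protocol. Fix a set $\mathcal A$ of $r$ servers and a subset $\mathcal T\subseteq\mathcal A$ of size $t$. Put $X_i=(c_{i,j})_{j\in\mathcal A}$, $X=X_V$, and
$$L_i=\frac1p\sum_{j\in\mathcal A}q_i^j,\qquad L^\circ=\frac1p\sum_i\sum_{j\in\mathcal A\setminus\mathcal T}q_i^j,\qquad\xi_0=\mathsf H(g_D|X)\le1 .$$

Split the other $2s$ servers into two sets of size $s$. Let Client $i$ lose the first set, and let all other clients lose the second. Correctness for this pattern gives
$$\mathsf H(g_D|X,Z_i)=0\qquad(i\in V).\tag{10}$$
So $g_i$ is determined by $X_i$ and $(Z_j)_{j\ne i}$. These $Z_j$ are independent of $g_i$, and hence
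$$\mathsf H\big(X_i\,|\,S,(P_j)_{j\ne i}\big)\ge1 .\tag{11}$$

Next use a pattern in which every client reaches all of $\mathcal A$. By (1), the messages to $\mathcal T$ are independent of $g_D$. Thus $I(g_D;X)\le L^\circ$, that is,
$$\xi_0+L^\circ\ge1.\tag{12}$$
In the same pattern, every nonempty set of clients sees $X$.

**Lemma 3.** *If $1\le|\mathcal C|\le T_c$ and $\mathcal P$ is a partition of $V\setminus\mathcal C$, then*
$$\mathsf H(S_{\delta(\mathcal P)}\,|\,X,g_D,Z_{\mathcal C})\ge|\mathcal P|-1 .$$
*In particular, $\kappa\in\mathcal M$.*

*Proof.* Let $W=(Z_{\mathcal C},S_{\delta(\mathcal P)})$. Given $W$, the variables $Z_B$ for $B\in\mathcal P$ are independent. They remain independent given $(W,X)$, because each $X_B$ is a function of $Z_B$.

By (10), the total of the block sums $\sum_{i\in B}g_i$ is determined by $(W,X)$. Independent random vectors with a constant sum are constant. Hence every block sum is determined by $(W,X)$.

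By (2), however, the block sums have joint entropy $|\mathcal P|-1$ given $(X,g_D,Z_{\mathcal C})$. This entropy must be supplied by $S_{\delta(\mathcal P)}$. ∎

Apply Lemma 1 to the transcript $X_1,\dots,X_E$ with $K=g_D$. Then $\varepsilon=0$ by (10), and $h_i\le L_i$. By (11), $\phi_i\ge\mathsf H(X_i|S,P_{<i})\ge1$. Lemma 2 now gives a packing of value $\xi_0$ with
$$L_i\ge1+d_i,\qquad\kappa_e-x_e\ge\mathsf H(S_e)-\phi_e=\mathsf H(S_e|X,g_D,S_{<e})\ge0 .$$

Let $1\le|\mathcal C|\le T_c$, and sum the second inequality over the pairs inside $V\setminus\mathcal C$. All other keys are contained in $Z_{\mathcal C}$. The chain rule and Lemma 3, applied to the partition into singletons, give
$$\sum_{e\subseteq V\setminus\mathcal C}(\kappa_e-x_e)\ge E-|\mathcal C|-1 .\tag{13}$$

Finally, average these packings over all choices of $(\mathcal A,\mathcal T)$. The mean of $L_i$ is at most $R_i$, and the mean of $L^\circ$ is at most $\eta\sum_iR_i$. With (12), we obtain one packing that satisfies
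$$\text{(4), (5), (13)},\qquad\xi\le1,\qquad x\le\kappa,\qquad\text{and}\quad\kappa\in\mathcal M.\tag{14}$$
The pairs $(C,\kappa)$ that admit such a packing form a polyhedron, which is closed. So (14) holds for every $C\in\mathcal R(\kappa)$.

*Part 1.* We have $2\kappa-x\ge\kappa\in\mathcal M$, and $\mathcal M$ is closed upwards. Hence $C\in\mathcal Q(2\kappa)$.

*Part 2.* Suppose the nonzero $\kappa_e$ are at least $2$. Since $\kappa\in\mathcal M$, the graph $\Gamma-\mathcal C$ is connected whenever $1\le|\mathcal C|\le T_c$. Since $x_e\le\xi\le1$, we have $\kappa_e-x_e\ge1$ on $\Gamma$. A connected graph has at least $|\mathcal P|-1$ edges in $\delta(\mathcal P)$, so (6) holds.

If instead $T_c=E-2$, then (13) with $\mathcal C=V\setminus e$ gives $\kappa_e-x_e\ge1$ for every pair. Again (6) holds. ∎

### B. Proof of Security

We use the theorem of Nash-Williams and Tutte [15]: a multigraph has $p$ edge-disjoint spanning trees if and only if every vertex partition $\mathcal P$ is crossed by at least $p(|\mathcal P|-1)$ edges.

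**Lemma 4.** *Let $m\in\mathcal M$, with all $m_ep$ integers. Over a large enough field there are matrices $A_e$ with the following property. For every $\mathcal C$ with $0\le|\mathcal C|\le T_c$, the contribution of the keys inside $V\setminus\mathcal C$ to $(M_i)_{i\notin\mathcal C}$ is uniform over the tuples with sum zero.*

*Proof.* We must show that the linear map giving this contribution is onto the zero-sum tuples.

Fix a nonempty $\mathcal C$, and view each symbol of $S^0_e$ as a parallel copy of $e$. By (3), the multigraph on $V\setminus\mathcal C$ has $p$ edge-disjoint spanning trees. Choose the $A_e$ to send the symbols of the $l$th tree to coordinate $l$, and unused symbols to zero. In each coordinate the map is then the signed incidence matrix of a spanning tree, so it is onto.

Thus some minor of order $(E-|\mathcal C|-1)p$ is a nonzero polynomial in the entries of the $A_e$. Over a large field, one choice of entries makes these minors nonzero for all nonempty $\mathcal C$ simultaneously.

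For $\mathcal C=\emptyset$, the image contains every zero-sum tuple that vanishes at some client, by the case $|\mathcal C|=1$. Since $E\ge3$, these tuples span the zero-sum space. ∎

**Colluding clients.** Let $W$ consist of $Z_{\mathcal C}$, all tree parts $S_e^\tau$, and all padding. Apart from $g_{\mathcal C}$, it is independent of the gradients. Every uploaded message is a function of $W$ and $(g_i+M_i)_{i\notin\mathcal C}$.

Given $W$ and all gradients, Lemma 4 shows that this tuple is uniform over the tuples with sum $g_D-\sum_{i\in\mathcal C}(g_i+M_i)$. That sum depends only on $(g_D,W)$. This proves (2), even if the coalition sees every server.

**Colluding servers.** Fix the gradients. Let $\mathbf n$ be the vector of all entries of all pieces $v_{i,l}$, except the entries $\gamma y_i(J_i)$.

We claim that $\mathbf n$ is uniform. The differences, the keys $K^\tau$ and the padding are jointly uniform and independent of the masks. The masks are uniform subject to having sum zero, independently in each coordinate. In a coordinate of $I_\tau$, the key $K^\tau$ makes all $E$ entries of $y_1,\dots,y_E$ jointly uniform. In a coordinate of $J_i$, the $E-1$ entries other than that of $y_i$ are jointly uniform. This proves the claim.

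The omitted entries are linear in $(\mathbf n,g_D)$, since
$$y_i(J_i)=g_D(J_i)-\sum_{j\ne i}y_j(J_i).$$

Write $\mathbf n=(\mathbf n_1,\mathbf n_2)$, where $\mathbf n_1$ consists of the first $t$ pieces of every client. Consider the messages addressed to a set $\mathcal T$ of $t$ servers. Multiply each client's messages by the inverse of the Vandermonde matrix $(\alpha_j^{l-1})_{j\in\mathcal T,\,l\le t}$. The result has the form
$$(I+\gamma N_{\mathcal T})\,\mathbf n_1+(\text{a linear function of }\mathbf n_2\text{ and }g_D),$$
where $N_{\mathcal T}$ does not depend on $\gamma$.

The polynomial $\det(I+\gamma N_{\mathcal T})$ has constant term $1$, and its degree is bounded independently of the field. In a large field, some $\gamma\ne0$ therefore makes it nonzero for every $\mathcal T$. The messages to $\mathcal T$ are then uniform for every value of the gradients.

This proves (1) for $T_h\le r$. If $T_h>r$, then $t=r$. The messages to any $r$ servers determine all the others, so (1) holds in this case too. ∎

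### C. Converse for Linear Protocols

Keep $\mathcal A$, $\mathcal T$, $X$, $L_i$ and $\xi_0$ from Appendix A. We find a packing of value $\xi_0$ that satisfies $L_i\ge1+d_i$ and (6). Averaging over $(\mathcal A,\mathcal T)$ and taking the closure, as before, then proves part 3.

We work with spaces of linear forms in the $P_i$ and $S_e$, so entropy is dimension divided by $p$. Let $U_i$ be spanned by the symbols of $X_i$, let $U=\sum_iU_i$, and let $G$ be spanned by the symbols of $g_D$. Choose a complement $G_0$ of $G\cap U$ in $G$. Its dimension is $\xi_0p$.

By (10), there are linear maps $k_i$ from $G_0$ to the forms in $Z_i$ such that $k_i(z)-z\in U$. Define
$$Y_i=U_i\oplus k_i(G_0),\qquad\Phi=\Big\{f\in\prod_iY_i:\ \sum_if_i=0\Big\}.$$

For $f\in\Phi$, the form $f_i$ does not involve $P_i$, because no other $f_j$ does. For $e=\{i,j\}$ with $i<j$, the $S_e$-components of $f_i$ and $f_j$ are opposite. Call the first one $f_e$. For a set $F$ of pairs, put
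$$\nu(F)=\tfrac1p\dim\{(f_e)_{e\in F}:f\in\Phi\}.$$
This function is monotone and submodular, with $\nu(\emptyset)=0$. We prove three bounds on it.

*(a) For each $i$, $\nu(\{e:e\ni i\})\le L_i+\xi_0-1$.*

The form $f_i$ determines $(f_e)_{e\ni i}$, and it lies in the kernel of the projection of $Y_i$ onto the $P_i$-component. This projection has rank at least $p$ by (11). Also $\dim Y_i\le(L_i+\xi_0)p$.

*(b) For a partition $\mathcal P$ of $V$, $\nu(\delta(\mathcal P))\ge\xi_0(|\mathcal P|-1)$.*

Take any $z_B\in G_0$, for $B\in\mathcal P$, with sum zero, and pick a client $i_B$ in each block. Then $\sum_Bk_{i_B}(z_B)$ lies in $U$, so it can be cancelled by elements of the $U_i$. This gives $f\in\Phi$ with $\sum_{i\in B}f_i\equiv z_B\pmod U$ for every $B$. These block sums are linear functions of $(f_e)_{e\in\delta(\mathcal P)}$, and the tuples $(z_B)$ form a space of dimension $\xi_0p(|\mathcal P|-1)$.

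*(c) For $1\le|\mathcal C|\le T_c$ and a partition $\mathcal P=\{B_1,\dots,B_k\}$ of $V\setminus\mathcal C$, $\nu(\delta(\mathcal P))\le\kappa(\delta(\mathcal P))-(k-1)$.*

Let $f^{(l)}$ be $\sum_{i\in B_l}f_i$ with the components on keys known to $\mathcal C$ deleted. It is a form in $S_{\delta(\mathcal P)}$. Its value can be computed from $(X,g_D,Z_{\mathcal C})$, since $Y_i\subseteq U+G$.

Let $\Phi_l=\{f\in\Phi:f^{(1)}=\dots=f^{(l-1)}=0\}$, and let $W_l=\{f^{(l)}:f\in\Phi_l\}$. The forms in $W_l$ involve only keys joining $B_l$ to later blocks. So the spaces $W_l$ are independent, and
$$\sum_l\dim W_l=\dim\Phi-\dim\Phi_{k+1}=p\,\nu(\delta(\mathcal P)).$$
Hence $\nu(\delta(\mathcal P))\le I(S_{\delta(\mathcal P)};X,g_D,Z_{\mathcal C})$, and Lemma 3 gives (c).

Let $\operatorname{rk}$ be the rank function of the graphic matroid of the complete graph on $V$. Consider the vectors $x\ge0$ with $x(F)\le\nu(F)$ and $x(F)\le\xi_0\operatorname{rk}(F)$ for all $F$. By Edmonds' polymatroid intersection theorem [15], the largest total $\sum_ex_e$ of such a vector is
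$$\min_F\big[\nu(F)+\xi_0\operatorname{rk}(F^c)\big].$$

Given $F$, let $\mathcal P$ be the partition into components of $F^c$. Then $\delta(\mathcal P)\subseteq F$ and $\operatorname{rk}(F^c)=E-|\mathcal P|$. By (b), the minimum is at least $\xi_0(E-1)$.

A maximizing $x$ therefore lies in $\xi_0$ times the base polytope of the graphic matroid, which is the convex hull of the spanning trees [15]. So $x$ is the edge use of a packing of value $\xi_0$. By (a),
$$d_i=\sum_{e\ni i}x_e-\xi_0\le L_i-1 .$$
Finally, $x_e\le\nu(\{e\})\le\kappa_e$, and (c) gives $\kappa-x\in\mathcal M$. ∎

### D. Proofs of the Corollaries and of Theorem 2

The regions are closed upwards, so in computing $C^*_{\rm up}$ we may take all $R_i$ equal to one number $R$.

*Proof of Corollary 1.* By the proof of part 2 of Theorem 1, a packing with $\xi\le1$ satisfies (6) exactly when it uses only trees of $\Gamma$ and $\Gamma$ is $(T_c+1)$-connected. Among such packings of value $\xi$, the least possible $\max_id_i$ is $\xi(\Delta-1)$.

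The conditions thus become $R\ge1+\xi(\Delta-1)$ and $\xi+\eta ER\ge1$, with $0\le\xi\le1$. The best choice is $\xi=\max\{0,1-\eta ER\}$, which gives the formula. ∎

*Proof of Corollary 2.* Take the packing in (14). Its totals are $\sum_id_i=\xi(E-2)$ and $\sum_ex_e=\xi(E-1)$. Average (4) over $i$, and average (13) over all $\mathcal C$ of size $T_c$. Together with (5), this gives
$$R\ge1+\xi\,\frac{E-2}E,\qquad\xi+\eta ER\ge1,\qquad\kappa-\frac{2\xi}E\ge\kappa_0,\qquad\xi\ge0.\tag{15}$$

Conversely, suppose (15) holds, and spread the weight $\xi$ evenly over all spanning trees. Then $x_e=2\xi/E$ and $d_i=\xi(E-2)/E$, so (4) and (5) hold.

A uniform spanning tree on $n$ vertices contains each pair with probability $2/n$, and it always has at least $|\mathcal P|-1$ edges in $\delta(\mathcal P)$. Since $2/n\le\kappa_0$ for $n\ge E-T_c$, the constant vector $\kappa_0$ lies in $\mathcal M$. So (6) holds as well.

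A suitable $\xi$ exists in (15) if and only if
$$\max\{0,\ 1-\eta ER\}\le\min\Big\{\frac{E(R-1)}{E-2},\ \frac{E(\kappa-\kappa_0)}2\Big\}.$$
These four inequalities give the stated conditions and formulas, for both $\eta>0$ and $\eta=0$. ∎

*Proof of necessity in Theorem 2.* Apply Lemma 1 with $S_e$ the $n$ samples of pair $e$, $P_i$ the private randomness of terminal $i$, $X$ the discussion, and $K$ the key. Then
$$h_i\le nb_i+o(n),\qquad\phi_i\ge0,\qquad\phi_e\le n\kappa_e .$$
Secrecy gives $\xi_0\ge\log|\mathcal K|-o(n)$, and Fano's inequality gives $\varepsilon\le1+o(1)\log|\mathcal K|$.

Fix $w,\pi\ge0$ with $\mu=\mu(w,\pi)>0$. By (7),
$$(\mu-o(1))\log|\mathcal K|\le n\Big(\sum_iw_ib_i+\sum_e\pi_e\kappa_e\Big)+o(n).$$
Since $\liminf\frac1n\log|\mathcal K|\ge\xi$, we obtain $\xi\mu\le\sum_iw_ib_i+\sum_e\pi_e\kappa_e$. This inequality is trivial when $\mu=0$. Lemma 2 now supplies the required packing. ∎
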